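# Asymptotically Optimal Complete Data for the *EM* Algorithm via Sequential Sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Complete data that make the M-step easy usually make the EM algorithm slow. We find the least possible loss of speed when the complete data are sequentially stopped samples from prescribed exponential families. The observed data are a large independent sample from a smooth model, with the parameter confined to a compact convex set. The attainable sample sizes are characterized by an inequality between Kullback–Leibler divergences, which for a single family gives a formula for the best rate of convergence.

The result follows from a converse to the monotonicity theorem for EM. Suppose that a minorize–maximize algorithm has surrogates of exponential-family form, that these minorize with a quadratic margin, and that certain boundedness and convergence conditions hold. Then in large samples, apart from a set of very small probability, it is exactly the EM algorithm for complete data of this kind. Examples concern multinomial data, truncation, iteratively reweighted least squares and random graphs.

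*Keywords*: EM ALGORITHM; MM ALGORITHM; MISSING INFORMATION; SEQUENTIAL SAMPLING; COMPARISON OF EXPERIMENTS

## 1. INTRODUCTION

An EM algorithm for maximizing a likelihood $g(y|\theta)$ starts from a representation

$$g(y|\theta)=\int_{\mathscr X(y)}f(x|\theta)\,dx, \tag{1.1}$$

and a given $g$ has many of these. In replying to the discussion of their paper, Dempster, Laird and Rubin (1977), hereafter DLR, asked two things of $f$: easy steps and little missing information. They noted that the two can conflict. Their illustration was a truncated sample, completed by restoring a negative-binomial number of discarded observations. The complete data then form an ordinary sample whose size is random.

We take this device as the general case. Fix one or more exponential families, called *sources*, whose maximum-likelihood calculation is to serve as the M-step. Admit as complete data any sample from the sources, stopped by any rule, from which $y$ can be generated with exactly the density $g(y|\theta)$. We ask which algorithms arise in this way, and how fast the best of them is.

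The genetic example that opens DLR shows what is involved. Counts $(125,18,20,34)$ fall in cells with probabilities $(2+\pi,1-\pi,1-\pi,\pi)/4$, and the estimate is $\hat\pi=0.6268$. Let the source be a coin with success probability $\pi$. Write $\bar N$ for the expected number of tosses given $y$ and $\hat\pi$, $L$ for the log-likelihood, and $K$ for the Kullback–Leibler divergence between two coins. Jensen's inequality gives

$$\bar N\ \ge\ \frac{L(\hat\pi)-L(\pi)}{K(\hat\pi,\pi)}\qquad(\pi\ne\hat\pi). \tag{1.2}$$

As $\pi\to1$ the right side tends to $38/(1-\hat\pi)=101.83$, which is the value of $\bar N$ for the five-cell completion of DLR. Their rate $0.1328$ therefore cannot be improved by any scheme of coin tossing valid for all $\pi$.

The bound (1.2) is elementary. Our main point is that it is asymptotically attainable for every smooth model, in the sense of Section 2, on every compact convex parameter set. Table 1 shows that the customary completions need not attain it.

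TABLE 1

*Rates of convergence (limits as $n\to\infty$ in the last two rows)*

| Problem | Source | Customary EM | Best possible |
|---|---|---|---|
| Genetic data | coin | 0.1328 | 0.1328 |
| $N(\theta,1)$ truncated to $(0,\infty)$, at $\theta=0$ | normal | 0.818 | at most 0.637 |
| Cauchy location | normal | 0.5 | 0 |

The problem is tied to a question of Meng (2000, 2008). Every EM algorithm is a minorize–maximize (MM) algorithm in the sense of Lange, Hunter and Yang (2000), and Meng asked when the converse holds. Theorem 1 gives a large-sample converse for surrogates of exponential-family form, under conditions (i)–(iv) of Section 2. The complete data are drawn from the families named by the surrogate, and one specification generates the whole sampling model. Theorem 2 and its corollary then identify the attainable sample sizes and the best rate. Earlier work is reviewed at the end of Section 3, and Section 4 gives examples.

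## 2. DEFINITIONS OF THE COMPLETE DATA AND THE ALGORITHMS

Divide $\theta\in\mathbb R^r$ into blocks $\theta_1,\dots,\theta_d$. Source $i$ yields independent observations with density $\exp\{\theta_i\cdot z-A_i(\theta_i)\}$, relative to a measure not concentrated on a hyperplane. Let $\Omega$ be an open convex set on which all the $A_i$ are finite. For $c\in[0,\infty)^d$ put

$$A_c(\theta)=\sum_i c_iA_i(\theta_i),\qquad K_c(\phi,\theta)=A_c(\theta)-A_c(\phi)-\nabla A_c(\phi)\cdot(\theta-\phi).$$

Thus $K_c$ is the Kullback–Leibler divergence for samples of sizes $c_1,\dots,c_d$. We omit the subscript when $c=(1,\dots,1)$, and write $\mu=\nabla A$. Inequalities between vectors are componentwise. A scalar sample size means that many observations from each source.

The observed data $y=(y_1,\dots,y_n)$ have density $g(y|\theta)=\prod g_1(y_i|\theta)$. Put $L=\log g$ and $\ell=L/n$. We assume throughout that the model is *smooth*, meaning that:

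- $g_1$ is positive and infinitely differentiable in $\theta\in\Omega$;
- for every compact $\Xi\subset\Omega$ and multi-index $\alpha\neq0$, each moment of $\sup_\Xi|\partial^\alpha\log g_1(y_1|\cdot)|$ under $\theta$ is bounded over $\theta\in\Xi$.

For a compact convex $\Xi$, let

$$\beta(y)=n+\sum_{i=1}^n\ \max_{1\le|\alpha|\le7}\ \sup_\Xi|\partial^\alpha\log g_1(y_i|\cdot)|.$$

The Lipschitz constant of $L$ is $O(\beta)$. Hence, for any compact convex $\Theta'\subset\Xi$ with non-empty interior,

$$\sup_{\Theta'}g(y|\theta)\le C\beta(y)^r\int_{\Theta'}g(y|\theta)\,d\theta. \tag{2.1}$$

This bound justifies differentiation under the integral sign. In particular, the usual identities hold for the score and for the Fisher information $I(\theta)$ of $g_1$, and

$$J(\phi,\theta)=E_\phi\log\{g_1(y_1|\phi)/g_1(y_1|\theta)\}$$

is a smooth function.

From now on, $\Theta\subset\Omega$ is compact and convex with non-empty interior, and $\Theta^t$ is its closed $t$-neighbourhood.

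A *plan* is a rule, not involving $\theta$, which draws observations from the sources, stops, and reports a value $y$. Each decision may depend on the earlier observations and on independent random numbers. The complete data $x$ consist of the observations and the random numbers, so $y$ is a function of $x$. If $N=(N_1,\dots,N_d)$ gives the numbers drawn and $S$ their totals, then

$$f(x|\theta)\propto\exp\{\theta\cdot S-A_N(\theta)\}.$$

*Definition 1.* A plan *completes $g$ on $\Theta$* if there are measures $\nu_y$ such that, for every $\theta\in\Theta$, the joint law of $(y,N,S)$ is $\exp\{\theta\cdot S-A_N(\theta)\}\,\nu_y(dN,dS)\,dy$ and

$$g(y|\theta)=\int\exp\{\theta\cdot S-A_N(\theta)\}\,d\nu_y\quad\text{for all }y. \tag{2.2}$$

We also require $\bar N(\theta,y)=E(N|y,\theta)$, computed from $\nu_y$, to be finite.

Equation (2.2) is (1.1) for these complete data. The matching surrogate functions are

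$$Q_c(\theta|\phi)=\ell(\phi)+\nabla\ell(\phi)\cdot(\theta-\phi)-K_c(\phi,\theta). \tag{2.3}$$

For $c>0$ this is strictly concave in $\theta$, and a stationary point $M(\phi)$ solves

$$\nabla A_c(M(\phi))=\nabla A_c(\phi)+\nabla\ell(\phi). \tag{2.4}$$

An algorithm is specified by a choice $c=m(\phi,y)$, which may depend on $n$. Normal sources give gradient ascent, and Poisson sources give multiplicative updates.

*Definition 2.* The measurable functions $m$ define a *regular MM algorithm on $\Theta$* if there are $\delta>0$, a compact convex $\Xi$ with $\Theta^\delta\subset\Xi\subset\Omega$, and measurable sets $\mathscr G_n$ of samples, with the following properties.

(i) $\sup_{\theta\in\Theta^\delta}P_\theta(y\notin\mathscr G_n)=O(n^{-k})$ for every $k$.

(ii) For $y\in\mathscr G_n$, the derivatives of $\ell$ of orders 1 to 7 on $\Xi$, and of $m(\cdot,y)$ of orders 0 to 3 on $\Theta^\delta$, are continuous and bounded by $1/\delta$. Also $m\ge\delta$.

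(iii) For $y\in\mathscr G_n$, $\phi\in\Theta^\delta$ and $c=m(\phi,y)$,

$$\ell(\theta)-Q_c(\theta|\phi)\ge\delta|\theta-\phi|^2\qquad(\theta\in\Xi),$$

and (2.4) has a solution whose $\delta$-neighbourhood lies in $\Xi$.

(iv) For some continuous $\bar m$, we have $m(\theta,y)\to\bar m(\theta)$ in $P_\theta$-probability, uniformly over $\theta\in\Theta^\delta$.

Condition (iii) is the defining inequality of an MM algorithm, with a margin.

## 3. GENERAL PROPERTIES

We begin by identifying the E-step. As usual, $Q(\theta|\phi)=E\{\log f(x|\theta)\,|\,y,\phi\}$.

*Lemma 1.* If a plan completes $g$ on $\Theta$, then for $\phi$ interior to $\Theta$ and $\theta\in\Theta$,

$$Q(\theta|\phi)-Q(\phi|\phi)=\nabla L(\phi)\cdot(\theta-\phi)-K_{\bar N(\phi,y)}(\phi,\theta)\le L(\theta)-L(\phi). \tag{3.1}$$

*Proof.* Put $Z=(\theta-\phi)\cdot S-A_N(\theta)+A_N(\phi)$. By (2.2), $E(e^Z|y,\phi)=e^{L(\theta)-L(\phi)}$. Since $\bar N$ is finite, the positive part of $(\theta-\phi)\cdot S$ is conditionally integrable for all $\theta$ near $\phi$, and hence so is $|S|$. Jensen's inequality gives $E(Z|y,\phi)\le L(\theta)-L(\phi)$. Equality holds at $\theta=\phi$, so the gradients agree there, and $E(S|y,\phi)=\nabla A_{\bar N}(\phi)+\nabla L(\phi)$. ∎

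The EM algorithm of a plan is therefore the MM algorithm with $m=\bar N/n$, and (1.2) is a special case of (3.1). At a root $\hat\phi$ of the likelihood equations, the matrix of fractions of missing information is

$$\mathrm{Id}+\{\nabla^2A_{\bar N}(\hat\phi)\}^{-1}\nabla^2L(\hat\phi). \tag{3.2}$$

By (2.4), this is the Jacobian of the EM map whenever $\bar N$ is positive and continuous at $\hat\phi$. We call its largest eigenvalue the *rate*.

For the converse, fix a regular MM algorithm and put $\Theta'=\Theta^{\delta/2}$. The letters $C$ and $c_0$ denote positive constants that do not depend on $y$, $\theta$ or any sample size. For $\Lambda\ge1$ define

$$\|u\|_{k,\Lambda}=\max_{|\alpha|\le k}\Lambda^{-|\alpha|/2}\sup_{\Theta'}|\partial^\alpha u|,$$

and let $\|u\|_0$ be the supremum norm. These norms are submultiplicative up to a constant. We use three standard facts.

The first is the interpolation inequality

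$$\|u\|_{6,\Lambda}\le C\|u\|_0^{1/7}\|u\|_{7,\Lambda}^{6/7}. \tag{3.3}$$

Secondly, let $X$ be a possibly randomized statistic, of polynomial growth, based on $\Lambda$ observations. Differentiating the density and applying the Cauchy–Schwarz inequality gives

$$|\partial^\alpha E_\theta X|\le C\Lambda^{|\alpha|/2}(E_\theta X^2)^{1/2}\qquad(\theta\in\Theta'). \tag{3.4}$$

Thirdly, given $\Lambda$ observations with mean $\bar z$, let $\tilde\theta$ minimize $|\mu(\cdot)-\bar z|$ over $\Theta'$. Chernoff's bound gives

$$P_\theta(|\tilde\theta-\theta|>t)\le Ce^{-c_0\Lambda t^2}\qquad(\theta\in\Theta',\ t>0). \tag{3.5}$$

The next lemma will be used to remove small errors exactly.

*Lemma 2.* Let $k$ be 3 or 6, and let $\Lambda$ be a positive integer. There is a random integer $N'$, independent of the observations, with a law free of $\theta$ and $EN'\le C\Lambda$, for which the following holds. Every $u\in C^k(\Theta')$ has an estimator $V$, based on $N'$ observations and linear in $u$, such that

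$$E_\theta V=u(\theta)\ \ (\theta\in\Theta),\qquad |V|\le C\|u\|_{k,\Lambda},\qquad \|E_\theta(N'V)\|_{k-3,\Lambda}\le C\Lambda\|u\|_{k,\Lambda}.$$

*Proof.* Use the mean $\mu$ as parameter, and write $|\cdot|_j$ for the ordinary $C^j$ norm. For a function $v$ on $\mathbb R^r$, let $B_Nv$ be the expectation of $v(\bar z)$ in a sample of size $N$. On $\mu(\Theta')$ we have

$$|B_Nv|_j\le C|v|_j,\qquad |B_Nv-v|_j\le CN^{-1/2}|v|_{j+1}. \tag{3.6}$$

To check this for a derivative of order $j$ at $\mu_0$, split $v$ into its Taylor polynomial $p$ of degree $j$ at $\mu_0$ and a remainder. The function $B_Np-p$ is a polynomial in $1/N$ with smooth coefficients and no constant term, so it contributes $O(|v|_j/N)$. The remainder is bounded both by $C|v|_j|\bar z-\mu_0|^j$ and by $C|v|_{j+1}|\bar z-\mu_0|^{j+1}$. Applying (3.4) to it gives (3.6).

Take a smooth $\zeta$, equal to 1 on $\mu(\Theta)$ and supported in the interior of $\mu(\Theta')$. Put $T_Nv=\zeta\,(v-B_Nv)$. By (3.6), there is a constant $C_1\ge1$ with

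$$|T_N^kv|_j\le C_1N^{-(k-j)/2}|v|_k\qquad(j\le k).$$

On $\mu(\Theta)$ we also have the identity

$$v=B_N(v+T_Nv+\dots+T_N^{k-1}v)+T_N^kv.$$

Suppose $\|u\|_{k,\Lambda}=1$. Choose an integer $b\ge4C_1^2$, and set

$$N_t=b^t\Lambda,\qquad u_0=\zeta u,\qquad u_{t+1}=T_{N_t}^ku_t,\qquad v_t=\sum_{i<k}T_{N_t}^iu_t.$$

Then $|u_t|_k\le CC_1^t\Lambda^{k/2}$. It follows that, for $j\le k-3$,

$$|u_t|_j+|v_t|_j\le CC_1^tb^{-3t/2}\Lambda^{j/2}\le C(2b)^{-t}\Lambda^{j/2}.$$

Hence $u=\sum_tB_{N_t}v_t$ on $\Theta$.

Now choose $t\ge0$ with probability $p_t$ proportional to $(2b)^{-t}$, and put $N'=N_t$ and $V=v_t(\bar z)/p_t$. Then $V$ is bounded and unbiased, and $EN'\le C\Lambda$. Finally $E(N'V)=\sum_tN_tB_{N_t}v_t$, whose $C^j$ norm is at most $C\Lambda^{1+j/2}\sum_t2^{-t}$ for $j\le k-3$. ∎

A likelihood is the upper envelope of its exponentiated surrogates, and each of these has the form of a complete-data likelihood. Part (a) of the next lemma replaces the envelope by a mixture. Part (b) shows that the mixing weights, integrated over $y$, are small enough to serve as probabilities.

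*Lemma 3.* Fix an open ball $U\subset\Theta^\delta$ and a smooth function $\chi$ with values in $[0,1]$ and compact support in $U$. Let $c$ lie in a fixed compact subset of $(0,\infty)^d$, with $nc$ integral. Let $\mathscr Y\subset\mathscr G_n$ be a measurable set such that, for all $y\in\mathscr Y$ and $\phi\in U$, equation (2.4) has a solution in $\Xi$ and

$$D(\phi,\theta):=\ell(\theta)-Q_c(\theta|\phi)\ge\tfrac12\delta|\theta-\phi|^2\qquad(\theta\in\Xi). \tag{3.7}$$

Write $ns$ for the total of a sample of sizes $nc$. Then there are weights $w(y|s)\ge0$ such that, uniformly in $c$, $\mathscr Y$ and $y\in\mathscr Y$:

(a) the ratio $\rho(\theta)=E_\theta w(y|s)/g(y|\theta)$ satisfies $\|\rho\|_{7,n}\le C$ and $\|\rho-\chi\|_0\to0$;

(b) $\displaystyle\sup_s\int_{\mathscr Y}w(y|s)\,dy\le\min\Big\{1,\ C\sup_{\psi\in U}P_\psi(\mathscr Y)\Big\}+o(1)$.

*Proof.* Put $F=\ell+A_c$, so that

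$$D(\phi,\theta)=F(\theta)-F(\phi)-\nabla F(\phi)\cdot(\theta-\phi).$$

By (3.7), $\nabla^2F\ge\delta\,\mathrm{Id}$ on $U$. Each $s\in\nabla F(U)$ therefore determines unique points $\phi\in U$ and $\psi\in\Xi$ with

$$s=\nabla F(\phi)=\nabla A_c(\psi).$$

Note that $\psi$ depends on $s$ but not on $y$. Define

$$w(y|s)=\chi(\phi)\,a(\phi)\,g(y|\psi)\,e^{-nD(\phi,\psi)},\qquad a(\phi)=\left\{\frac{\det\nabla^2A_c(\psi)}{\det\nabla^2F(\phi)}\right\}^{1/2}, \tag{3.8}$$

and let $w=0$ for other $s$. The factor $a$ is bounded.

(a) On $\nabla A_c(\Xi)$, the law of $s$ under $\theta$ can be written as $e^{-nK_c(\psi,\theta)}\Gamma(ds)$, where the measure $\Gamma$ is free of $\theta$. Since $Q_c(\psi|\phi)-K_c(\psi,\theta)=Q_c(\theta|\phi)$, we obtain

$$\rho(\theta)=\int\chi(\phi)\,a(\phi)\,e^{-nD(\phi,\theta)}\,\Gamma(ds). \tag{3.9}$$

For any $\psi_0\in\Xi$,

$$\Gamma(ds)=e^{nK_c(\psi,\psi_0)}P_{\psi_0}(ds). \tag{3.10}$$

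Every cube of side $n^{-1/2}$ has $\Gamma$-measure at most $C$, as one sees by taking $\nabla A_c(\psi_0)$ in the cube.

Put $u=\sqrt n\{s-\nabla F(\theta)\}$. As $\nabla F$ is Lipschitz, (3.7) gives

$$nD(\phi,\theta)\ge c_0\big(|u|^2+n|\theta-\phi|^2\big).$$

The $\theta$-gradient of $nD$ is $-\sqrt n\,u$, and its higher $\theta$-derivatives are $O(n)$. Hence

$$|\partial_\theta^\alpha e^{-nD}|\le Cn^{|\alpha|/2}(1+|u|)^{|\alpha|}e^{-c_0|u|^2}\qquad(|\alpha|\le7).$$

Summing over cubes gives $\|\rho\|_{7,n}\le C$. It also shows that the region $\sqrt n|\theta-\phi|>R$ contributes at most $Ce^{-c_0R^2}$ to (3.9).

It remains to consider $\theta$ within $R/\sqrt n$ of the support of $\chi$. For large $n$ such a point lies well inside $U$, and $\nabla F(\theta)=\nabla A_c(\psi_0)$ for some $\psi_0\in\Xi$. To prove uniform convergence, we may pass to a subsequence along which $\theta$, $c$, $\psi_0$, $H=\nabla^2F(\theta)$ and $\Sigma=\nabla^2A_c(\psi_0)$ converge. For bounded $u$,

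$$nD(\phi,\theta)=\tfrac12u^{\mathrm T}H^{-1}u+o(1),\qquad nK_c(\psi,\psi_0)=\tfrac12u^{\mathrm T}\Sigma^{-1}u+o(1).$$

By (3.10) and the central limit theorem, $\Gamma$ converges vaguely, in the variable $u$, to $(2\pi)^{-r/2}(\det\Sigma)^{-1/2}du$. The Gaussian integral in (3.9) then cancels the factor $a$, and $\rho(\theta)-\chi(\theta)\to0$.

(b) By (3.8), the integral is an expectation over samples $y$ drawn under $\psi$:

$$\int_{\mathscr Y}w(y|s)\,dy=E_\psi\big[1_{\mathscr Y}\,\chi(\phi)\,a(\phi)\,e^{-nD(\phi,\psi)}\big], \tag{3.11}$$

where the integrand is zero if $\phi$ is undefined. For $\psi\notin U$ this is exponentially small, by (3.7). For $\psi\in U$ it is at most $CP_\psi(\mathscr Y)$.

For the remaining bound, let $\psi\in U$ and $c$ converge along a subsequence. Let $\Sigma$ and $I$ be the limits of $\nabla^2A_c(\psi)$ and $I(\psi)$, and put $H=\Sigma-I$. Under $\psi$, $\nabla^2F(\psi)\to H$ in probability, and $\xi=\sqrt n\,\nabla\ell(\psi)$ is asymptotically $N(0,I)$. If $H\ge\delta\,\mathrm{Id}$ fails, then $P_\psi(\mathscr Y)\to0$ and there is nothing to prove.

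Otherwise, use the identity $\nabla F(\psi)-\nabla F(\phi)=\nabla\ell(\psi)$. It gives $|\psi-\phi|\le|\xi|/(\delta\sqrt n)$, and shows that the bounded integrand of (3.11) is at most

$$(\det\Sigma/\det H)^{1/2}\exp(-\tfrac12\xi^{\mathrm T}H^{-1}\xi)+o_P(1).$$

The upper limit of (3.11) is therefore at most

$$(\det\Sigma/\det H)^{1/2}\det(\mathrm{Id}+H^{-1}I)^{-1/2}=1.\qquad∎$$

*Theorem 1.* Let $m$ define a regular MM algorithm on $\Theta$. For all sufficiently large $n$ there is a plan which completes $g$ on $\Theta$ and satisfies

$$\bar N(\phi,y)=n\,m(\phi,y)\qquad(\phi\in\Theta,\ y\in\mathscr G_n). \tag{3.12}$$

For $y\in\mathscr G_n$ and $\phi$ interior to $\Theta$, its E-step therefore returns exactly the MM surrogate $nQ_{m(\phi,y)}(\theta|\phi)$, up to a term free of $\theta$. Moreover, $E_\phi N/n\to\bar m(\phi)$ uniformly on $\Theta$.

*Proof.* We first generate $y$ with nearly the right density, using slightly too few observations. We then correct the density, and finally the sample size.

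*Step 1: local sample sizes.* By (ii) and (iii), there is $\eta\in(0,\delta/10)$ with the following property. Whenever $y\in\mathscr G_n$, $\phi\in\Theta^\delta$ and $|c-m(\phi,y)|_\infty\le5\eta$, inequality (3.7) holds and (2.4) is solvable in $\Xi$.

Cover $\Theta'$ by finitely many open balls $U_j\subset\Theta^\delta$, with centres $\phi_j$. Take them so small that $\bar m$, and $m(\cdot,y)$ for every $y\in\mathscr G_n$, vary by at most $\eta/3$ on each. Let $\{\pi_j\}$ be a smooth partition of unity on $\Theta'$, with $\pi_j$ compactly supported in $U_j$. Let $\chi_j$ be a function as in Lemma 3 which equals 1 on the support of $\pi_j$.

For each $j$, assign to $y\in\mathscr G_n$ a vector $l\in\mathbb Z^d$ such that

$$|m(\phi_j,y)-\bar m(\phi_j)-\eta l|_\infty\le\eta,$$

choosing $l=0$ whenever possible. This divides $\mathscr G_n$ into a bounded number of classes $\mathscr Y_{jl}$. Let $c_{jl}$ be $\bar m(\phi_j)+\eta l-3\eta$, rounded to multiples of $1/n$, and write $c_j(y)=c_{jl}$ for $y\in\mathscr Y_{jl}$. For large $n$,

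$$\eta\le m(\phi,y)-c_j(y)\le5\eta\qquad(\phi\in U_j). \tag{3.13}$$

Apply Lemma 3 to each class, obtaining weights $w_j(y|s)$. Put

$$W_{jl}=\sup_s\int_{\mathscr Y_{jl}}w_j(y|s)\,dy.$$

By (i) and (iv), $P_\psi(\mathscr Y_{j0})\to1$ uniformly over $\psi\in U_j$. Lemma 3(b) therefore gives $\sum_lW_{jl}\le1+o(1)$.

Set $\Lambda(y)=n$ on $\mathscr G_n$, and $\Lambda(y)=\lceil\beta(y)\rceil^3$ elsewhere. Let $g^*(y)=\sup_{\Theta'}g(y|\theta)$. By (2.1), (i) and the Cauchy–Schwarz inequality,

$$\int_{y\notin\mathscr G_n}g^*(y)\Lambda(y)^k\,dy\to0\quad\text{for every }k. \tag{3.14}$$

Write $W_*$ for this integral when $k=0$. Then

$$\kappa=\max\Big(1,\ W_*+\max_j\sum_lW_{jl}\Big)\to1.$$

*Step 2: a proposal.* Draw a pilot sample of size $n_0=\lceil\sqrt n\rceil$, and select $j$ with probability $\pi_j(\tilde\theta)$. Then take at most one of the following actions.

- With probability $W_{jl}/\kappa$, draw a new sample of sizes $nc_{jl}$. Propose $y\in\mathscr Y_{jl}$ according to the sub-probability density $w_j(y|s)/W_{jl}$.
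- With probability $W_*/\kappa$, pick $y\notin\mathscr G_n$ from the density $g^*/W_*$. Compute a new $\tilde\theta$ from $\Lambda(y)$ new observations, and propose $y$ with probability $g(y|\tilde\theta)/g^*(y)$.

In all other cases nothing is proposed. Let $G(y|\theta)$ be the sub-probability density of the proposal. Let $G_1(y|\theta)$ be the same density weighted by the vector of numbers of observations drawn.

For $y\in\mathscr G_n$,

$$G(y|\theta)=\kappa^{-1}\sum_jE_\theta\pi_j(\tilde\theta)\;E_\theta w_j(y|s),$$

and $G_1$ has the extra factor $n_0+nc_j(y)$ in the $j$th term. Note that $\sum_j\pi_j\chi_j=1$ on $\Theta'$. Lemma 3(a) and (3.3)–(3.5) now give, uniformly in $y$,

$$\|G/g-1\|_{6,\Lambda(y)}\to0, \tag{3.15}$$

$$\Big\|G_1/g-n\sum_j\pi_jc_j(y)\Big\|_{6,n}=o(n). \tag{3.16}$$

For $y\notin\mathscr G_n$, we have $G_1=(n_0+\Lambda)G$ and

$$G/g=\kappa^{-1}E_\theta\exp\{L(\tilde\theta)-L(\theta)\}.$$

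Here $|L(\tilde\theta)-L(\theta)|\le C\beta|\tilde\theta-\theta|$ and $\beta\le(\Lambda/n)^{1/2}$. By (3.5), the exponential tends to 1 in mean square, uniformly. By (3.4), applied to $g(y|\tilde\theta)$, we have $\|G/g\|_{7,\Lambda}\le C$. Thus (3.15) holds uniformly over all $y$.

*Step 3: correcting the density.* For $\varepsilon=\varepsilon_n$ and a proposed $y$, apply Lemma 2 with $k=6$ and $\Lambda=\Lambda(y)$ to

$$u=(1-\varepsilon)(1-g/G).$$

By (3.15), we may let $\varepsilon\to0$ so slowly that, for all $y$,

$$\|u\|_{6,\Lambda}\le\varepsilon,\qquad |V|\le\varepsilon,\qquad\|E_\theta(N'V)\|_{3,\Lambda}\le\varepsilon\Lambda.$$

With probability $1-2\varepsilon$, accept the proposal at once. Otherwise compute $V$ from new observations, and accept with probability $(1-V/\varepsilon)/2$. For $\theta\in\Theta$ the probability of acceptance is

$$p(\theta)=1-\varepsilon-u(\theta)=(1-\varepsilon)g/G.$$

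One round of proposal and test thus yields an accepted $y$ with density exactly $(1-\varepsilon)g(y|\theta)$. Repeat independent rounds until one succeeds. The result has density $g(y|\theta)$.

All the probabilities and densities used by this rule are measurable functions free of $\theta$. Integrating them against the base measures of the sources gives measures $\nu_y$ satisfying (2.2).

We next compute the conditional mean sample size $\bar N_0$ of this plan. Put

$$e_\pm=\varepsilon EN'\pm E_\theta(N'V).$$

Given the proposal, $e_-$ is the expected size of the test sample on the event of acceptance, and $e_+$ is the same on the event of rejection. Hence, on $\Theta$,

$$\bar N_0=\frac{G_1}{G}+\frac{e_-}{p}+\frac{R}{1-\varepsilon},\qquad R=R_0+\int\{G_1(1-p)+Ge_+\}\,dy. \tag{3.17}$$

Here $R$ is the expected number drawn in a round on the event that it fails, and $R_0$ is the part due to rounds with no proposal. We use these formulae to extend $p$ and $\bar N_0$ to $\Theta'$.

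We claim that $\|R\|_{3,n}=o(n)$. There are three contributions.

- The second action of Step 2 contributes to $R_0$ and to the integral. By (3.4) and (3.14), these contributions and their first three derivatives are $o(1)$.
- The rest of $R_0$ is the mean of a statistic which is $O(n)$ and is based on $O(n)$ observations. It vanishes except with probability at most $1-\int G\,dy=o(1)$, so (3.4) gives the bound $o(n)$.
- On $\mathscr G_n$, the integrand in (3.17) is $g$ times a function whose $\|\cdot\|_{3,n}$ norm is $O(\varepsilon n)$. Also $\int|\partial^\alpha g|\,dy\le Cn^{|\alpha|/2}$, because $\nabla L/\sqrt n$ and the higher derivatives of $L/n$ have bounded moments. This part is therefore $O(\varepsilon n)$.

The claim follows. With (3.15) and (3.16), it gives

$$\Big\|\bar N_0-n\sum_j\pi_jc_j(y)\Big\|_{3,n}=o(n) \tag{3.18}$$

uniformly on $\mathscr G_n$. For other $y$, we have $\bar N_0\le C\Lambda(y)$.

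*Step 4: correcting the sample size.* If the accepted $y$ lies outside $\mathscr G_n$, stop. Otherwise draw further observations as follows, leaving $y$ unchanged.

Let $h=m(\cdot,y)-\sum_j\pi_jc_j(y)$. By (3.13), $h\ge\eta$ on $\Theta'$. From a new pilot sample of size $n_0$, form $X=nh(\tilde\theta)$. Put

$$u=nm-\bar N_0-n_0-E_\theta X.$$

By (3.4) and (3.5), $\|E_\theta X-nh\|_{3,n}=o(n)$. With (3.18), this gives $\|u\|_{3,n}\le\gamma^2n$ for some positive $\gamma=\gamma_n\to0$.

With probability $\gamma$, apply Lemma 2 with $k=3$ and $\Lambda=n$ to the components of $u$, using a single new sample of size $N'$. This gives a vector $V$ with $|V|\le C\gamma^2n$. With the remaining probability, set $V=0$. Finally draw

$$X+V/\gamma-\gamma EN'$$

more observations, rounding at random so as to preserve the mean. These numbers are positive for large $n$, since $X\ge\eta n$.

Given $y$ and $\theta\in\Theta$, the expected number drawn in this step is

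$$n_0+\gamma EN'+E_\theta X+u-\gamma EN'=nm-\bar N_0.$$

This proves (3.12), and Lemma 1 identifies the E-step. The limit of $E_\phi N/n$ follows from (i), (ii), (iv) and (3.14). ∎

We can now dispense with a given MM algorithm and describe all attainable sample sizes.

*Theorem 2.* Let $\bar m:\Theta\to[0,\infty)^d$ be continuous. There are plans completing $g$ on $\Theta$ for all large $n$, with $E_\phi N/n\to\bar m(\phi)$ for every $\phi\in\Theta$, if and only if

$$K_{\bar m(\phi)}(\phi,\theta)\ge J(\phi,\theta)\qquad\text{for all }\phi,\theta\in\Theta. \tag{3.19}$$

When (3.19) holds, the plans can be chosen so that the convergence is uniform and, under each $\phi\in\Theta$,

$$\sup\big\{|\bar N(\phi',y)/n-\bar m(\phi)|:\ \phi'\in\Theta,\ |\phi'-\phi|\le n^{-1/4}\big\}\to0\quad\text{in probability}. \tag{3.20}$$

*Proof.* For interior $\phi$, taking expectations in (3.1) gives $K_{E_\phi N}(\phi,\theta)\ge nJ(\phi,\theta)$. Necessity follows on dividing by $n$ and using continuity.

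Conversely, assume (3.19). Fix $\eta>0$, and take a smooth $m^+$ with $\bar m+\eta\le m^+\le\bar m+2\eta$ on $\Theta$. Letting $\theta\to\phi$ in (3.19) shows that $\nabla^2A_c(\phi)\ge I(\phi)$ for $c=\bar m(\phi)$. This holds at interior points, and hence on all of $\Theta$.

The function $K_{m^+(\phi)}(\phi,\theta)-J(\phi,\theta)$ is therefore positive off the diagonal of $\Theta\times\Theta$, and its $\theta$-Hessian is positive definite on that diagonal. Its value and $\theta$-gradient vanish whenever $\theta=\phi$. By compactness, there are $t,\delta_0>0$ such that $\Xi=\Theta^{3t}$ lies in $\Omega$, $m^+\ge\eta/2$ on $\Xi$, and

$$K_{m^+(\phi)}(\phi,\theta)-J(\phi,\theta)\ge2\delta_0|\theta-\phi|^2\qquad(\phi,\theta\in\Xi). \tag{3.21}$$

Let $\mathscr G_n=\{\beta(y)\le bn\}$ for a large constant $b$. Condition (i) holds by the usual moment bounds for independent sums. Define

$$e_\phi(\theta)=\ell(\theta)+J(\phi,\theta),\qquad\Delta(\phi,y)=\int_\Xi|\nabla e_\phi(\theta)|^2\,d\theta.$$

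Under $\phi$, $\nabla e_\phi(\theta)$ is an average of centred terms, so $E_\phi\Delta(\phi,y)=O(1/n)$. Also $\nabla\ell(\phi)=\nabla e_\phi(\phi)$, and

$$\ell(\theta)-Q_c(\theta|\phi)=K_c(\phi,\theta)-J(\phi,\theta)+\{e_\phi(\theta)-e_\phi(\phi)-\nabla e_\phi(\phi)\cdot(\theta-\phi)\}. \tag{3.22}$$

Let $y\in\mathscr G_n$ and $\phi\in\Theta^t$. The first three derivatives of $e_\phi$ are bounded. By the Arzelà–Ascoli theorem, a small value of $\Delta$ therefore forces the first two to be uniformly small on $\Xi$.

Hence there is $\tau>0$ such that, if $\Delta\le2\tau$ and $c\ge m^+(\phi)$, then (3.22) is at least $\delta_0|\theta-\phi|^2$ and (2.4) has a solution within $t$ of $\phi$. The same two conclusions hold for any value of $\Delta$ if $c\ge C_2$, where $C_2$ is a sufficiently large constant.

Take a smooth $\omega$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Then

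$$m(\phi,y)=m^+(\phi)+C_2\,\omega\{\Delta(\phi,y)/\tau\}$$

satisfies (ii)–(iv) for a small enough $\delta$, with limit $m^+$. Theorem 1 and the Lipschitz bound in (ii) give both conclusions with $m^+$ in place of $\bar m$, uniformly in $\phi$. To finish, let $\eta\to0$ sufficiently slowly with $n$. ∎

For a single source there is a smallest choice of $\bar m$. For $\phi$ interior to $\Theta$, put

$$m^*(\phi)=\sup_{\theta\in\Theta,\ \theta\ne\phi}\frac{J(\phi,\theta)}{K(\phi,\theta)}.$$

*Corollary.* Let $d=1$. Suppose that the true value $\phi$ is interior to $\Theta$, that $I(\phi)$ is non-singular, and that $\hat\phi$ is a consistent root of the likelihood equations. Put

$$\lambda^*(\phi)=1-\frac{\lambda_{\min}\big[\{\nabla^2A(\phi)\}^{-1}I(\phi)\big]}{m^*(\phi)}. \tag{3.23}$$

Every sequence of plans completing $g$ on $\Theta$ has rate at least $\lambda^*(\phi)-o_P(1)$ at $\hat\phi$. There is one sequence of plans whose rate tends to $\lambda^*(\phi)$ in probability for every such $\phi$.

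*Proof.* By Lemma 1, $\bar N(\hat\phi,y)\ge\{L(\hat\phi)-L(\theta)\}/K(\hat\phi,\theta)$ for each $\theta\ne\hat\phi$. The law of large numbers gives $\bar N(\hat\phi,y)/n\ge m^*(\phi)-o_P(1)$, and (3.2) gives the lower bound.

For attainment, let $\bar m(\phi)$ be the larger of $\sup_\theta J/K$ and the greatest eigenvalue of $\{\nabla^2A(\phi)\}^{-1}I(\phi)$. That eigenvalue is the upper limit of $J/K$ as both arguments approach $\phi$. It follows that $\bar m$ is continuous on $\Theta$ and equals $m^*$ in the interior. It satisfies (3.19). Since $\hat\phi-\phi=O_P(n^{-1/2})$, the result follows from (3.20) and (3.2). ∎

Fisher information alone thus does not determine the best rate. The complete data must discriminate at least as well as $y$ between the true value and every alternative, however distant. In large samples this is the only obstruction.

These results have several limits. The dimension is fixed, the parameter set is compact, and no bound is given for the size of $n$ required. Optimality is relative to the chosen sources. The plan need never be run, because (3.12) supplies the E-step, but we do not claim that a nearly optimal $m(\phi,y)$ is cheap to compute.

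We close the section with earlier work. Meng (2000, 2008) related EM representations of linear minorizations to moment generating functions. Latent-variable representations of particular bounds include those of Caron and Doucet (2012) and Polson, Scott and Windle (2013). Fessler and Hero (1994) and Meng and van Dyk (1997) accelerated EM by searching particular classes of completions for the least informative member. De Leeuw and Lange (2009) studied the best constant in a quadratic surrogate. The reading of exponential-family EM in the form (2.3) is developed by Kunstner, Kumar and Schmidt (2021).

The necessity of (3.19) is the information inequality underlying Wald's (1947) bounds on expected sample size. Approximate reproduction of one experiment from another is the subject of Le Cam (1986), whereas (1.1) demands exact reproduction. For finite parameter sets and fixed sample sizes, exact reproduction is governed by Rényi-type divergences (Mu *et al.*, 2021; Farooq *et al.*, 2024). Morris and Strack (2019) expressed sequential sampling costs through Kullback–Leibler divergences for two hypotheses and a Brownian source. We know of no earlier sufficiency theorem like Theorem 2 for a continuum of parameter values.

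Exact simulation from a coin of unknown bias was studied by Keane and O'Brien (1994) and Nacu and Peres (2005). Holtz, Nazarov and Peres (2011) linked its cost to smoothness. Lemma 2 is a multiparameter result of their type, and uses the random choice of level of Rhee and Glynn (2015). The passage from bounded unbiased estimators to coins appears in Łatuszyński *et al.* (2011). Treating rejected proposals as missing data goes back to the truncation device of DLR, and is developed by Rao, Lin and Dunson (2016).

## 4. EXAMPLES

### 4.1. *Multinomial Data*

The completion of the genetic data in DLR is a plan. With probability $\frac12$ an animal is placed in the first cell without a toss. Otherwise the coin is tossed. A success is assigned at random to the first or fourth cell, and a failure to the second or third.

The 38 failures are observed, so the fixed-point equation gives $\bar N=38/(1-\hat\pi)$. This equals the limit of the bound (1.2), which proves the first row of Table 1 without any appeal to large samples.

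### 4.2. *Truncation*

Let $g_1$ be the $N(\theta,1)$ density truncated to an interval of probability $P(\theta)$, and let the source be the untruncated family. Write $v(\theta)\le1$ for the variance of $g_1$, so that $I=v$. The negative-binomial completion has $\bar N=n/P(\phi)$, and its limiting rate is $1-P(\phi)v(\phi)$.

The second derivative of $J(\phi,\cdot)$ is $v$, and so $m^*\le1$. By the corollary, on any compact interval there are complete data with the same M-step and limiting rate at most $1-v(\phi)$. The factor $P(\phi)$, which is severe under heavy truncation, is therefore not a necessary price of the easy M-step. Table 1 shows the case $P=\frac12$, $v=1-2/\pi$.

### 4.3. *Iteratively Reweighted Least Squares*

Let $g_1$ be the Cauchy density with location $\theta$ and unit scale, and take the source $N(\theta,1)$. Reweighted least squares has the form (2.3), with $c$ the average of the weights $2/\{1+(y_i-\phi)^2\}$. At the true value this average tends to 1. Since $I=\frac12$, the limiting rate is $\frac12$.

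Here $J(\phi,\theta)=\log\{1+(\theta-\phi)^2/4\}$ (Chyzak and Nielsen, 2019). Hence $m^*=\frac12$ and $\lambda^*=0$. On a compact interval, $n$ Cauchy observations can be generated exactly from an expected $n/2+o(n)$ normal observations, and the fraction of missing information tends to zero.

The random sample size is essential. If $N$ were fixed, (2.2) would make $g(y|\theta)e^{N\theta^2/2}$ a Laplace transform, analytic in the vertical strip over the interior of $\Theta$. But it has poles at $y_1\pm\sqrt{-1}$, and these lie in the strip whenever $y_1$ is interior to $\Theta$.

In this model $|\ell'|\le1$ and $-\ell''\le2$ for every sample. Any constant $m>2$ therefore satisfies Definition 2 with no exceptional set. For large $n$, gradient ascent on $\ell$ with a fixed step below $\frac12$ is exactly an EM algorithm on $\Theta$, whatever the data.

### 4.4. *Random Graphs*

Wu and Lange (2010, Section 5) consider graphs in which nodes $i$ and $j$ are joined with probability $p_ip_j/(1+p_ip_j)$. Their MM algorithm is among those for which they leave a missing-data derivation open. Suppose that $n$ independent graphs are observed on a fixed set of at least two nodes, with average degrees $\bar k_i$. In terms of $\theta_i=2\log p_i$, their surrogate is, up to a constant,

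$$\sum_i\big(\tfrac12\bar k_i\theta_i-m_ie^{\theta_i}\big),\qquad m_i=\sum_{j\ne i}\frac{p_j}{2p_i(1+p_ip_j)},$$

where $m_i$ is evaluated at the current point $\phi$. This is (2.3) with one Poisson source for each node.

The surrogate is built from a tangent to $\log(1+p_ip_j)$ and from the inequality between arithmetic and geometric means. Write $u=\theta-\phi$. On compact sets, the two resulting gaps are at least positive multiples of $(u_i+u_j)^2$ and $(u_i-u_j)^2$. Together they supply the margin in (iii).

Let $\mathscr G_n$ be the event that every $\bar k_i$ exceeds a sufficiently small positive constant. Its complement has exponentially small probability for parameters near $\Theta$. On $\mathscr G_n$, the updates from points near $\Theta$ remain in a fixed compact set. The function $m$ does not depend on $y$, so (iv) is immediate.

Theorem 1 now applies. For large $n$, on $\Theta$ and $\mathscr G_n$, the algorithm is the EM algorithm for stopped Poisson samples with means $p_i^2$.
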